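# Population Coding with Translation-Invariant Correlation and an Unfaithful Model: An Exact Efficiency Criterion for Gaussian-Type Tuning

Claude

*Autonomous unpublished manuscript*

**We determine when maximum likelihood inference that ignores neuronal correlation (UMLI) asymptotically attains the Cramér-Rao bound. The setting is a regular one-dimensional array with additive gaussian noise. For gaussian-type tuning and any nonsingular translation-invariant correlation, which may change with the population size, UMLI is asymptotically efficient at all stimuli if and only if an explicit index $\kappa_N$ tends to one. The index depends only on the partial correlations. If it does not tend to one, UMLI is efficient at no more than finitely many stimuli. When the tuning is centered and the correlation function is fixed, the same criterion holds after the uniform part of the correlation is removed. For fixed monotone correlations with private noise, the criterion reduces to slow variation of the summed correlation. Finally, for smooth identifiable tuning and arbitrary correlation matrices, UMLI is quasi-asymptotically efficient at all stimuli exactly when it is consistent at all stimuli.**

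## 1 Introduction

A stimulus represented by many noisy neurons can be read out accurately by maximum likelihood inference (Seung & Sompolinsky, 1993). If the neurons are correlated, inference with the faithful model (FMLI) needs the inverse of their covariance matrix. A cheaper decoder keeps the tuning functions and treats the neurons as independent. This is inference with an unfaithful model (UMLI).

Wu, Nakahara, and Amari (2001) analyzed UMLI for the uniform correlation and for the limited-range correlation $b^{|j-k|}$. In both cases they found that UMLI attains a generalized Cramér-Rao bound, which they called quasi-asymptotic efficiency, and that its error matches that of FMLI in a large population. They expected similar behavior for other correlations that are close to translation invariant. Further parametric families were studied by Yoon and Sompolinsky (1999), Abbott and Dayan (1999), and Wu, Amari, and Nakahara (2002).

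UMLI is a least-squares method, so the question also has a history in statistics. In a linear model with one regressor, least squares is exactly optimal when the regressor is an eigenvector of the covariance (Kruskal, 1968). For slowly changing regressors it is asymptotically optimal if the spectral density of the noise is positive and continuous (Grenander, 1954; see Hannan, 1971, for nonlinear regression). For a constant regressor, results of Máté, Nevai, and Totik (1991) and Bessonov (2021) weaken this to an integrable logarithm of the density together with local conditions at frequency zero. Power-law singularities cause a loss (Adenstedt, 1974; Yajima, 1988). Ginovyan (2026) surveys the estimation of a mean. These results treat particular spectral classes, and we know of no earlier necessary and sufficient condition, in terms of the correlation alone, that covers all translation-invariant correlations.

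This article gives such a condition for gaussian-type tuning. It requires no decay of the correlation, no spectral density, and no bounds on the eigenvalues, and the correlation may depend on the number of neurons. It shows that UMLI can be efficient when the spectrum is purely singular, and inefficient when the correlation is summable with a positive sum.

The closest mathematical work is that of Eichinger, Lukić, and Simanek (2021) and Eichinger, Lukić, and Woracek (2024). They characterize scaling limits of the reproducing kernels of a fixed measure, on a scale set by the kernel itself. We borrow their method of rescaling a canonical system, which goes back to Kasahara (1975). Here the scale is imposed by the array and the measure may vary. The main task is to deduce the behavior of the system from the efficiency of one decoder. Products like our index occur in subordinacy theory (Jitomirskaya & Last, 1999) and in Bessonov and Denisov (2020).

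Section 2.1 describes the models. Section 2.2 states and proves the main results. Section 3 compares UMLI with FMLI for several classes of correlation, and section 4 discusses the scope of the results. One step of a proof is given in the appendix.

## 2 The Asymptotic Efficiency of UMLI

### 2.1 The Encoding and Decoding Models

Neuron $k$ has preferred stimulus $k/N$, for $k=0,\dots,N-1$. A stimulus $x$ is an interior point of a compact interval $\mathcal X$. The response is

$$\mathbf r=f(x)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2A). \tag{2.1}$$

The matrix $A$ is positive definite, has unit diagonal, and does not depend on $x$. UMLI and FMLI minimize $(\mathbf r-f(y))^TW(\mathbf r-f(y))$ over $y\in\mathcal X$, with $W=I$ and $W=A^{-1}$, respectively. Any measurable choice of global minimizer is allowed. Below, $a$ and $C$ are positive constants independent of $N$, and $\langle\cdot\rangle$ is the average over trials.

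For a function $g$, write $[g]=(g(k/N))_{k<N}$. Let $\Pi$ subtract from a vector the mean of its entries. The tuning is

$$f(x)=P[\phi(x-\cdot)],\qquad f'(x)=P[g_x],\qquad g_x(t)=\phi'(x-t).$$

It is *plain* if $P=I$ and *centered* if $P=\Pi$. Centering makes the total mean activity independent of $x$, which is the condition Wu et al. (2001) use for the uniform correlation. Adding a constant baseline to $f$ changes nothing.

We call $\phi$ *regular* if it is $C^3$ and neither $g_x$ nor $\phi(y-\cdot)-\phi(x-\cdot)$ is constant on $[0,1]$, for any $x\ne y$ in $\mathcal X$. Compactness, applied to the difference quotients, then gives for large $N$

$$|f(y)-f(x)|^2\ge aN(y-x)^2. \tag{2.2}$$

We say that a nonzero real $\phi$ is of *gaussian type* if

$$\phi(t)=\int e^{i\xi t}\psi(\xi)\,d\xi,\qquad \int e^{p|\xi|}|\psi(\xi)|\,d\xi<\infty\quad\text{for all }p>0.$$

Gaussians, differences of gaussians, and Gabor functions are examples. Such a $\phi$ is regular: $\phi'$ is entire, nonzero, and vanishes at $\pm\infty$, so it is neither constant nor periodic.

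The Cramér-Rao bound and the generalized bound are

$$B_F=\frac{\sigma^2}{f'^TA^{-1}f'},\qquad B_U=\frac{\sigma^2f'^TAf'}{|f'|^4}. \tag{2.3}$$

Their ratio $R(x)=B_U/B_F$ is at least one by the Cauchy-Schwarz inequality. UMLI is *quasi-asymptotically efficient* at $x$ if $(\hat x-x)/\sqrt{B_U}\to\mathcal N(0,1)$ in distribution. A decoder is *asymptotically efficient* at $x$ if $B_F\to0$ and $\langle(\hat x-x)^2\rangle/B_F\to1$.

The correlation is *translation invariant* if $A$ is a Toeplitz matrix, $A_{jk}=\rho(j-k)$. It is *fixed* if, in addition, $\rho$ does not depend on $N$. For any positive definite Toeplitz matrix, let $\alpha_j\in(-1,1)$ be the partial correlation of two neurons at distance $j+1$, given the neurons between them. Put

$$s_k=\rho(0)\prod_{j=0}^{k-1}\frac{1+\alpha_j}{1-\alpha_j},\qquad M_N^{\pm}=\frac1N\sum_{k=0}^{N-1}s_k^{\pm1},$$

and

$$\kappa_N=M_N^+M_N^-,\qquad S_N=\sqrt{M_N^+/M_N^-}. \tag{2.4}$$

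Thus $\kappa_N\ge1$ is the ratio of the arithmetic mean of the $s_k$ to their harmonic mean.

A fixed correlation has a spectral measure $\mu$ on $(-\pi,\pi]$, with $\rho(k)=\int e^{ik\theta}d\mu$. Its *uniform part* is $c=\mu(\{0\})=\lim n^{-1}\sum_{k<n}\rho(k)$. We write $\rho_0=\rho-c$, $\mu_0=\mu-c\delta_0$, and $A_0=A-c\mathbf 1\mathbf 1^T$. Since $\mu_0$ has infinite support, $A_0$ is positive definite.

### 2.2 The Decoding Errors

The first result places no restriction on the structure of the correlation.

**Theorem 1.** *Let $\phi$ be regular, with plain or centered tuning. The following are equivalent:*

*(a) UMLI is consistent at every stimulus.*

*(b) $B_U\to0$ at every stimulus.*

*(c) UMLI is quasi-asymptotically efficient at every stimulus.*

*If $\phi$ is of gaussian type, consistency at infinitely many stimuli implies all three.*

The main result is the following.

**Theorem 2.** *Let the tuning be plain and of gaussian type. Let the correlation be translation invariant, possibly depending on $N$. The following are equivalent:*

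*(a) $\kappa_N\to1$.*

*(b) UMLI is asymptotically efficient at every stimulus.*

*(c) UMLI is asymptotically efficient at infinitely many stimuli.*

*In that case UMLI and FMLI are both asymptotically efficient and asymptotically normal at every stimulus, and*

$$\langle(\hat x-x)^2\rangle_{\rm UMLI}\sim\langle(\hat x-x)^2\rangle_{\rm FMLI}\sim\frac{\sigma^2S_N}{|f'(x)|^2}. \tag{2.5}$$

**Theorem 3.** *Let the tuning be centered and of gaussian type.*

*(i) Suppose $A=A_0+c\mathbf 1\mathbf 1^T$, where $c\ge0$ and the positive definite Toeplitz matrix $A_0$ may both depend on $N$. If $\kappa_N(A_0)\to1$, the last sentence of theorem 2 holds with $S_N=S_N(A_0)$.*

*(ii) Conversely, suppose the correlation is fixed and $c$ is its uniform part. If UMLI is asymptotically efficient at infinitely many stimuli, then $\kappa_N(A_0)\to1$.*

#### 2.2.1 The Arbitrary Correlation Case

**Lemma 1.** *If $\phi$ is of gaussian type and $E\subset\mathcal X$ is infinite, the span of $\{g_x:x\in E\}$ is dense in $C^1$ of every compact interval.*

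*Proof.* Let a continuous linear functional $\Lambda$ annihilate the span. Put $\lambda(\xi)=\Lambda(e^{-i\xi\,\cdot})$, which is entire and is $O(1+|\xi|)$ for real $\xi$. The function

$$x\mapsto\Lambda(g_x)=\int i\xi e^{i\xi x}\lambda(\xi)\psi(\xi)\,d\xi$$

is entire and vanishes on $E$, so it vanishes identically. Hence $\lambda\psi=0$ almost everywhere, which forces $\lambda\equiv0$. Therefore $\Lambda$ annihilates all polynomials, and $\Lambda=0$. ∎

*Proof of theorem 1.* Put $Z(y)=\varepsilon\cdot f(y)/N$ and $\Delta=\hat x-x$. The first three derivatives of $Z$ are bounded on $\mathcal X$ by $C|\varepsilon|/\sqrt N=O_P(1)$. Comparing the objective at $\hat x$ and at $x$, and using equation 2.2, gives

$$|\Delta|\le C\sup|Z'|. \tag{2.6}$$

When $\hat x$ is interior, the likelihood equation is

$$Z'(\hat x)=\Delta\,|f'(x)|^2/N+O(\Delta^2). \tag{2.7}$$

The variable $Z'(x)$ is gaussian with variance $B_U(|f'(x)|^2/N)^2$. By equation 2.7, consistency at $x$ implies $Z'(x)\to0$ in probability, and hence $B_U(x)\to0$. So (a) implies (b).

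Assume (b), and take a finite grid of stimuli of mesh $h$. The difference quotients of $Z'$ on this grid tend to zero in probability. The mean value theorem gives $\sup|Z''|\le o_P(1)+2h\sup|Z'''|$. Since $h$ is arbitrary, $\sup|Z''|$ tends to zero in probability, and so does $\sup|Z'|$. Equation 2.6 now gives (a). Equation 2.7 gives $(|f'(x)|^2/N+o_P(1))\Delta=Z'(x)$, which proves (c). Conversely, (c) implies (b) because $\Delta$ is bounded.

For the last assertion, the standard deviation of $\varepsilon\cdot P[g]/N$ is at most $2\sigma\|g\|_\infty$. The functions $g$ for which it tends to zero therefore form a closed subspace of $C[0,1]$. If this subspace contains $g_x$ for infinitely many $x$, it is the whole space by lemma 1, and (b) follows. ∎

The next lemma converts estimates of quadratic forms into mean square errors of the nonlinear decoders.

**Lemma 2.** *Let $\phi$ be regular and $0<S=o(N)$. Suppose that, for $j=1,2$ and uniformly on $\mathcal X$,*

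$$f^{(j)T}Af^{(j)}\le CNS,\qquad f^{(j)T}A^{-1}f^{(j)}\le CN/S.$$

*Suppose also that, at $x$,*

$$f'^TAf'\le(1+o(1))S|f'|^2,\qquad f'^TA^{-1}f'\le(1+o(1))|f'|^2/S.$$

*Then both decoders are asymptotically efficient and asymptotically normal at $x$, with mean square error asymptotic to $\sigma^2S/|f'(x)|^2$.*

*Proof.* Since $B_F\le B_U$, both bounds are asymptotic to $\sigma^2S/|f'(x)|^2$. For $W=I$ or $W=A^{-1}$, use the inner product $(u,v)=u^TWv/f'(x)^TWf'(x)$ and its norm, and now put $Z(y)=(\varepsilon,f(y))$. Then, for $j=1,2$,

$$\|f''(y)\|\le C,\qquad \operatorname{Var}Z^{(j)}(y)\le CS/N,\qquad \|f(y)-f(x)\|^2\ge a(y-x)^2.$$

For $W=A^{-1}$, the last inequality follows from equation 2.2, because $d=f(y)-f(x)$ satisfies $d^TA^{-1}d\ge|d|^4/d^TAd$ and $d^TAd\le CNS(y-x)^2$.

Let $\Omega=|Z'(x)|+\|Z''\|_{L^2(\mathcal X)}$. Gaussian moments give $\langle\Omega^4\rangle\le C(S/N)^2$. As in equation 2.6, $|\Delta|\le C\Omega$. If $\hat x$ is interior, the likelihood equation reads $\Delta+O(\Delta^2)=Z'(x)+O(\Omega|\Delta|^{1/2})$. Hence

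$$|\Delta-Z'(x)|\le C(\Omega^2+\Omega^{3/2}).$$

This also holds if $\hat x$ is an end point, since $\Omega$ is then bounded below by a positive constant. Thus $\langle(\Delta-Z'(x))^2\rangle=o(S/N)$. Finally, $Z'(x)$ is gaussian with variance $B_U$ or $B_F$, respectively. ∎

#### 2.2.2 The Translation-Invariant Case: A Continuum Limit

In this section $A$ is any sequence of positive definite Toeplitz matrices, and $S>0$ is any scale depending on $N$. Unless $\rho$ is fixed, we extend it to all lags by setting $\alpha_k=0$ for $k\ge N-1$. Let $\mu$ be its spectral measure, and put

$$F(\zeta)=\rho(0)+2\sum_{k\ge1}\rho(k)\zeta^k,\qquad|\zeta|<1.$$

We use the following standard facts (Simon, 2005, sections 1.5, 1.7, and 3.2). Every sequence $\alpha_k\in(-1,1)$ defines a correlation. The orthonormal polynomials $\chi_k$ of $\mu$ have real coefficients and satisfy

$$\chi_{k+1}=\frac{\zeta\chi_k-\alpha_k\chi_k^*}{\sqrt{1-\alpha_k^2}},\qquad \chi_k^*(\zeta)=\zeta^k\chi_k(1/\zeta). \tag{2.8}$$

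The function $1/F$ corresponds to a *dual* covariance, marked with a tilde, whose partial correlations are $-\alpha_k$. Thus $\tilde s_k=1/s_k$. Moreover, $\tilde\chi_k^*/\chi_k^*\to F$ in the unit disk.

Set $q_k=s_k/S$ and $t_k=N^{-1}\sum_{j<k}(q_j+q_j^{-1})$. On $[t_k,t_{k+1})$, let $\eta_N=1/(1+q_k^2)$. Define

$$\tau_N(t)=\int_0^t\sqrt{\eta_N(1-\eta_N)},$$

so that $\tau_N(t_k)=k/N$. The end of the array corresponds to the time

$$T_N=t_N=M_N^+/S+SM_N^-\ge2\sqrt{\kappa_N}. \tag{2.9}$$

Let $U_N(t,z)$ and $V_N(t,z)$ solve

$$U'=-z(1-\eta_N)V,\qquad V'=z\eta_NU,\qquad U(0)=1,\quad V(0)=0. \tag{2.10}$$

We claim that

$$\sqrt S\,\chi_k(e^{2iz/N})=e^{izk/N}\big(q_k^{-1/2}U_N+iq_k^{1/2}V_N\big)(t_k,z), \tag{2.11}$$

and that the same formula with $-iV_N$ in place of $iV_N$ gives $\chi_k^*$. It suffices to check real $z$. Across the $k$th interval, equation 2.10 rotates the expression in parentheses by the angle $z/N$. Replacing $q_k$ by $q_{k+1}$ then multiplies its real part by $\sqrt{(1-\alpha_k)/(1+\alpha_k)}$ and its imaginary part by the reciprocal. These two operations are the recursion 2.8, so the claim follows by induction.

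Every sequence of values of $N$ has a subsequence along which $\eta_N\to\eta$ and $\tau_N'\to\tau'$ weak-$*$ in $L^\infty$. We work along such a subsequence. Then $\tau_N\to\tau$ locally uniformly. We also have $|(U_N,V_N)|\le e^{|z|t}$. By the Arzelà-Ascoli theorem and uniqueness for equation 2.10, $(U_N,V_N)$ converges locally uniformly in $t$ to the solution $(U,V)$ with coefficient $\eta$.

Let $\mathcal E$ be the space of real functions $g(t)=\int e^{i\xi t}d\nu(\xi)$, where the complex measure $\nu$ has all exponential moments. It contains the constants and all shifts and derivatives of gaussian-type functions. For $g\in\mathcal E$, define the real continuous functions

$$X(t)=\int e^{i\xi\tau(t)/2}U(t,\xi/2)\,d\nu,\qquad Y(t)=i\int e^{i\xi\tau(t)/2}V(t,\xi/2)\,d\nu,$$

and the quadratic form

$$I_T(g)=\int_0^T\big(\eta X^2+(1-\eta)Y^2+2\tau'XY\big)\,dt. \tag{2.12}$$

Subtracting a constant from $g$ subtracts it from $X$ and leaves $Y$ unchanged.

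**Lemma 3.** *There are nonnegative quadratic forms $I_T^N$ on $\mathcal E$, nondecreasing in $T$, such that $I_T^N(g)\to I_T(g)$ locally uniformly in $T$, and*

$$\frac SN[g]^TA^{-1}[g]=I^N_{T_N}(g)\le T_N\Big(\int e^{|\xi|T_N/2}d|\nu|\Big)^2. \tag{2.13}$$

*If $\eta=1/2$ on $[0,T]$, then, with $e_\pm=\tau(T)/2\pm T/4$,*

$$I_T(g)=\int_{e_-}^{e_+}g^2,\qquad X(T)=\frac{g(e_+)+g(e_-)}2,\qquad Y(T)=\frac{g(e_+)-g(e_-)}2. \tag{2.14}$$

*Proof.* Orthonormality gives

$$[g]^TA^{-1}[g]=\sum_{k<N}\Big(\int\chi_k(e^{i\xi/N})\,d\nu\Big)^2.$$

Put

$$\Psi_N(t,\xi)=e^{i\xi\tau_N(t)/2}\big(\sqrt{\eta_N}\,U_N+i\sqrt{1-\eta_N}\,V_N\big)(t,\xi/2).$$

Let $I_T^N(g)$ be the integral over $[0,T]$ of the step function equal to $(\int\Psi_N(t_k,\xi)d\nu)^2$ on $[t_k,t_{k+1})$. Equation 2.11 and the bound $|\Psi_N|\le e^{|\xi|t/2}$ give equation 2.13.

On the $k$th interval, $\Psi_N(t,\xi)=e^{i\xi(\tau_N(t)-k/N)}\Psi_N(t_k,\xi)$, and the phase is at most $|\xi|/N$ in size. For bounded $T$, replacing $t_k$ by $t$ therefore changes $I_T^N(g)$ by $O(1/N)$. After this replacement, expanding the square gives equation 2.12 with subscripts $N$. The functions $X_N$ and $Y_N$ converge locally uniformly by dominated convergence, and their coefficients converge weak-$*$. This proves the convergence.

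If $\eta=1/2$, then $U(t,\xi/2)=\cos(\xi t/4)$ and $V(t,\xi/2)=\sin(\xi t/4)$, which gives $X$ and $Y$. The integrand in equation 2.12 is then the derivative of $\int_{\tau(t)/2-t/4}^{\tau(t)/2+t/4}g^2$. ∎

To identify $\eta$, we use the inverse spectral theorem of de Branges (1968; see Remling, 2018, chapters 3 and 5). Let $H(t)$, $t\ge0$, be a measurable, real symmetric, nonnegative $2\times2$ matrix of trace one. Consider the canonical system

$$\begin{pmatrix}0&-1\\1&0\end{pmatrix}u'=-zHu,\qquad \operatorname{Im}z>0.$$

For any solutions with $u_1(T)/u_2(T)$ in the closed upper half-plane, $u_1(0)/u_2(0)$ converges as $T\to\infty$ to the same limit $m(z)$, called the Weyl function. The theorem states that $H\mapsto m$ is a bijection onto the holomorphic maps from the upper half-plane to its closure in the Riemann sphere. In addition, weak-$*$ convergence of $H$ implies locally uniform convergence of $m$.

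Part (a) of the next lemma is a special case of local uniqueness for canonical systems (Langer & Woracek, 2011). We include a direct proof.

**Lemma 4.** *(a) If, for every $p>0$, all limit points of $F(e^{-p/N})/S$ lie in $[\tanh(p/2),\coth(p/2)]$, then $\eta=1/2$ almost everywhere on $[0,2]$.*

*(b) If $F(e^{-p/N})/S\to1$ for every $p>0$, then $\eta=1/2$ almost everywhere on $[0,\infty)$.*

*Proof.* Equation 2.10 is the system with $H=\operatorname{diag}(\eta_N,1-\eta_N)$. A second solution is $(-\tilde V_N,\tilde U_N)$, where the dual system is formed with the scale $1/S$. Require the components of $m(U_N,V_N)+(-\tilde V_N,\tilde U_N)$ to have ratio $iq_k$ at $t_k$. By equation 2.11, this gives $m=i\tilde\chi_k^*/(S\chi_k^*)$. Letting $k\to\infty$, we find the Weyl function

$$m_N(z)=iF(e^{2iz/N})/S.$$

Let $m$ be the Weyl function of the limit system. In case (b), $m\equiv i$, which is the Weyl function of $H=I/2$.

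In case (a), $\Theta=(m-i)/(m+i)$ satisfies $|\Theta|\le1$ and $|\Theta(iy)|\le e^{-2y}$. The Phragmén-Lindelöf principle, applied in each quadrant, gives $|e^{-2iz}\Theta(z)|\le1$. Hence $e^{-2iz}\Theta=(m_1-i)/(m_1+i)$ for the Weyl function $m_1$ of some system $H_1$. Where $H=I/2$, the ratio $(u_1-iu_2)/(u_1+iu_2)$ evolves by the factor $e^{-izt}$. So the system consisting of $I/2$ on $[0,2]$ followed by $H_1$ has Weyl function $m$. Uniqueness completes the proof. ∎

#### 2.2.3 Sufficiency of the Criterion

Suppose $\kappa_N\to1$, and take $S=S_N$. Then $T_N=2\sqrt{\kappa_N}\to2$. The Cauchy-Schwarz inequality gives

$$\int_0^{T_N}|2\eta_N-1|\,dt=\frac1N\sum_{k<N}|q_k-q_k^{-1}|\le\sqrt{(T_N-2)(T_N+2)}\to0. \tag{2.15}$$

Every limit system therefore has $\eta=1/2$ on $[0,2]$ and $\tau(2)=1$. The dual covariance has the same $\kappa_N$, with scale $1/S_N$. By lemma 3, for $g\in\mathcal E$,

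$$\frac{S_N}N[g]^TA^{-1}[g]\to\int_0^1g^2,\qquad\frac1{NS_N}[g]^T\tilde A^{-1}[g]\to\int_0^1g^2. \tag{2.16}$$

The second limit controls UMLI through the inequality

$$A\le\tilde A^{-1}. \tag{2.17}$$

To prove it, let $K$ be the lower triangular Toeplitz matrix of the Taylor coefficients of $F$. Then $A=(K+K^T)/2$ and $\tilde A=(K^{-1}+K^{-T})/2=K^{-1}AK^{-T}$. Hence

$$v^TAv=v^TKv\le(v^TAv)^{1/2}(v^TK^TA^{-1}Kv)^{1/2}=(v^TAv)^{1/2}(v^T\tilde A^{-1}v)^{1/2}.$$

Next, $q_0+q_0^{-1}-2\le N(T_N-2)=o(N)$. Since $q_0=\rho(0)/S_N$ and $\rho(0)\le1$, this gives $S_N=o(N)$. Equation 2.13, its dual, and equation 2.17 supply the uniform bounds in lemma 2. Equations 2.16 and 2.17 supply the bounds at $x$. Thus (a) in theorem 2 implies (b) and equation 2.5.

For theorem 3(i), apply the same estimates to $A_0$. Centering subtracts bounded, convergent constants, and constants belong to $\mathcal E$. Since $\mathbf 1^Tf^{(j)}=0$ and $A^{-1}\le A_0^{-1}$, the hypotheses of lemma 2 pass from $A_0$ to $A$. ∎

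#### 2.2.4 Necessity of the Criterion

We prove together that (c) implies (a) in theorem 2, and that theorem 3(ii) holds. For plain tuning, put $A_0=A$ in this section. Let $F_0$ be the function $F$ belonging to $A_0$.

Suppose UMLI is asymptotically efficient on an infinite set $E$. It is then consistent on $E$, and hence quasi-asymptotically efficient by theorem 1. Fatou's lemma gives $\liminf\langle(\hat x-x)^2\rangle/B_U\ge1$. Therefore $R(x)\to1$ for $x\in E$.

*Step 1: A common scale.* Restrict $E$ to a small neighborhood of one of its accumulation points, so that $\lim N^{-1}f'(x)\cdot f'(y)>0$ for all $x,y\in E$. For $v=f'(x)$ and $\lambda_x=v^TAv/|v|^2$, expansion gives

$$|A^{1/2}v-\lambda_xA^{-1/2}v|^2=(R(x)-1)\lambda_x|v|^2=o(N\lambda_x).$$

Take the inner product of the vector on the left with $A^{1/2}f'(y)$, exchange $x$ and $y$, and subtract. This yields

$$(\lambda_x-\lambda_y)\,f'(x)\cdot f'(y)=o\big(N\sqrt{\lambda_x\lambda_y}\big),$$

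so $\lambda_x/\lambda_y\to1$. Fix $x_0\in E$, put $S=\lambda_{x_0}$, and let $\mathcal G$ be the span of $\{g_x:x\in E\}$. By linearity,

$$|(A/S)^{1/2}v-(A/S)^{-1/2}v|=o(\sqrt N)\qquad\text{for }v=P[g],\ g\in\mathcal G.$$

The two vectors in this difference have inner product $|v|^2=O(N)$. Hence, for these $v$,

$$v^TAv/S=|v|^2+o(N),\qquad S\,v^TA^{-1}v=|v|^2+o(N). \tag{2.18}$$

*Step 2: $F_0$ satisfies the hypothesis of lemma 4(a).* We treat plain tuning here and centered tuning in the appendix. Define

$$\hat u(\theta)=\sum_ku_ke^{ik\theta},\qquad\|u\|_{\rm tv}=\sum_{k=0}^N|u_k-u_{k-1}|,\qquad Q_N(u)=\frac{u^TAu}{NS}=\frac1{NS}\int|\hat u|^2d\mu,$$

where $u_{-1}=u_N=0$. Note that $\|[g]\|_{\rm tv}\le C\|g\|_{C^1[0,1]}$.

Let $\omega=\min(N,|\theta|^{-1})$. Summation by parts gives $|\hat u|\le2\|u\|_{\rm tv}\,\omega$. For $u=[e^{-pt}]$,

$$\hat u(\theta)=\frac{1-e^{-p}e^{iN\theta}}{1-e^{-p/N}e^{i\theta}}. \tag{2.19}$$

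When $p=1$, this has modulus at least $\omega/4$. By lemma 1, some $g\in\mathcal G$ is so close to $e^{-t}$ in $C^1$ that $|\widehat{[g]}|\ge\omega/8$. Equation 2.18 then gives $\int\omega^2d\mu\le CNS$, and so

$$Q_N(u)\le C\|u\|_{\rm tv}^2\qquad\text{for all }u.$$

By density, $Q_N([g])\to\int_0^1g^2$ for every $g\in C^1[0,1]$. In particular, $Q_N([e^{-pt}])\to(1-e^{-2p})/2p$. By equation 2.19 and the Poisson formula, $Q_N([e^{-pt}])$ lies between the two numbers

$$(1\mp e^{-p})^2\,\frac{F(e^{-p/N})}{NS(1-e^{-2p/N})}.$$

The limit points of $F(e^{-p/N})/S$ therefore lie in $[\tanh(p/2),\coth(p/2)]$.

*Step 3: The array ends at time 2.* Apply section 2.2.2 to $A_0$ with the scale $S$. By equation 2.9, it suffices to show that $\limsup T_N\le2$. Suppose instead that $T_N>T>2$ along a subsequence, and pass to a limit system. Then $\tau(T)\le1$, and $\eta=1/2$ on $[0,2]$ by lemma 4.

For $A=A_0+c\mathbf 1\mathbf 1^T$ with $c>0$,

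$$v^TA^{-1}v=\min_\gamma\big\{(v-\gamma\mathbf 1)^TA_0^{-1}(v-\gamma\mathbf 1)+\gamma^2/c\big\}.$$

For either kind of tuning, equations 2.13 and 2.18 thus imply

$$\min_\gamma I_T(g-\gamma)\le\int_0^1g^2,\qquad g\in\mathcal G. \tag{2.20}$$

The minimum commutes with the limit because $I_T^N(g-\gamma)$ is a quadratic in $\gamma$ whose leading coefficient tends to $I_T(1)\ge I_2(1)=1$.

By equation 2.14, $I_2(g)$ is the integral of $g^2$ over $J=[(\tau(2)-1)/2,(\tau(2)+1)/2]$. If $\tau(2)<1$, then $J$ extends to the left of $0$. By lemma 1, we can choose $g\in\mathcal G$ close to a function that vanishes on $[0,1]$ and is not constant on $J$. Since $I_T\ge I_2$, this contradicts equation 2.20.

Hence $\tau(2)=1$, $J=[0,1]$, and $\tau'=0$ on $[2,T]$. By lemma 1 again, there is $g\in\mathcal G$ with $\int_0^1g=0$, $g(0)=0$, and $g(1)=2$. For this $g$,

$$I_T(g-\gamma)=\int_0^1g^2+\gamma^2+\int_2^T\big(\eta(X-\gamma)^2+(1-\eta)Y^2\big)\,dt.$$

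This exceeds $\int_0^1g^2$ when $\gamma\ne0$. It also does so when $\gamma=0$, because $X$ and $Y$ are continuous and $X(2)=Y(2)=1$. The minimum over $\gamma$ is attained, so equation 2.20 is again contradicted. This completes the proofs of theorems 2 and 3. ∎

## 3 Performance Comparison

### 3.1 The Case of Explicit Partial Correlations

Let the tuning be plain and of gaussian type. For $A_{jk}=b^{|j-k|}$, only $\alpha_0=b$ is nonzero. So $s_k=(1+b)/(1-b)$ for $k\ge1$, and

$$\kappa_N=1+\frac{4b^2(N-1)}{(1-b^2)N^2}.$$

For any sequence $b=b_N\in(-1,1)$, UMLI is therefore efficient at all stimuli if and only if $N(1-b_N^2)\to\infty$. For fixed $b$, equation 2.5 becomes equation 2.34 of Wu et al. (2001). The choice $b=h^{1/N}$, which they simulated, lies exactly at the scale where efficiency fails.

For a second example, let $s_k=1$ except that $s_{2^j}=j$ for $j\ge2$. This defines a fixed correlation through $\alpha_k=(s_{k+1}-s_k)/(s_{k+1}+s_k)$. Since $\limsup|\alpha_k|=1$, its spectral measure is purely singular, by Rakhmanov's lemma (Simon, 2005, section 4.3). None of the spectral conditions cited in section 1 applies. Nevertheless, $\kappa_N\to1$ and $S_N\to1$, so UMLI is efficient and has the same asymptotic error as for independent neurons.

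### 3.2 The Case of Private Noise

For a fixed correlation, define the summed correlation

$$L(n)=\sum_{|k|<n}(1-|k|/n)\rho_0(k).$$

It is *slowly varying* if $L(\lfloor tn\rfloor)/L(n)\to1$ for every $t>0$. We use the uniform convergence theorem, Potter's bounds, and Karamata's theorems for such functions (Bingham, Goldie, & Teugels, 1987, chapter 1).

Slow variation has two consequences. Put $\Gamma_n=nL(n)$ and $\Gamma_0=0$. First, $\sum_n\Gamma_nr^n=rF_0(r)/(1-r)^2$, so Karamata's Abelian theorem gives

$$F_0(e^{-p/N})\sim L(N),\qquad p>0. \tag{3.1}$$

Second, with $d_j=u_j-u_{j-1}$, summation by parts gives $u^TA_0u=-\frac12\sum_{j,k=0}^Nd_jd_k\Gamma_{|j-k|}$. Also, $\Gamma_n/\Gamma_N-n/N\to0$ uniformly for $0\le n\le N$. Comparing with the same identity for the unit matrix, we obtain, uniformly in $u$,

$$u^TA_0u=L(N)|u|^2+o(NL(N))\,\|u\|_{\rm tv}^2. \tag{3.2}$$

**Theorem 4.** *Let the correlation be fixed, with $A\ge\delta I$ for some $\delta>0$ and all $N$. Assume that $\rho(k)$ is nonincreasing for $k\ge0$, or that $L$ is bounded. Then $\kappa_N(A_0)\to1$ if and only if $L$ is slowly varying.*

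*In that case the last sentence of theorem 2 holds, with $L(N)$ in place of $S_N$, for every regular $\phi$, provided that one of the following holds: $c=0$; the tuning is centered; or $\phi(x-\cdot)$ is supported in $(0,1)$ for all $x\in\mathcal X$.*

*Proof.* Here $\kappa_N$, $S_N$, and $M_N^\pm$ refer to $A_0$. Suppose $\kappa_N\to1$. Equations 2.16 and 2.17 with $g=1$, together with the Cauchy-Schwarz inequality, give $L(N)\sim S_N\sim M_N^+$. Equation 2.15 gives $N^{-1}\sum_{k<N}|q_k-1|\to0$. Hence $M_n^+/S_N\to1$ uniformly for $tN\le n\le N$, for each $t\in(0,1)$, and $L$ is slowly varying.

Conversely, let $L$ be slowly varying. Let $w$ be the density of the absolutely continuous part of $\mu_0$ with respect to $d\theta/2\pi$. Then $w\ge\delta$. We claim that, almost everywhere,

$$w(\theta)\ge aL(n),\qquad n=\lceil1/|\theta|\rceil. \tag{3.3}$$

This is clear if $L$ is bounded. Otherwise $\rho_0$ decreases to zero, and $w(\theta)=\sum_k\rho_0(k)e^{ik\theta}$ almost everywhere. By summation by parts, the terms with $|k|\ge n$ contribute at most $Cn\rho_0(n)$. Using monotonicity,

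$$|w(\theta)-L(n)|\le\frac Cn\sum_{k=1}^nk\rho_0(k)\le C\big(L(2n)-L(n)\big)=o(L(n))$$

as $\theta\to0$. Together with $w\ge\delta$, this proves equation 3.3.

By equation 3.3 and Potter's bounds,

$$L(N)/w(\theta)\le C\max\big(N|\theta|,(N|\theta|)^{-1}\big)^{1/2}.$$

Parseval's identity and the Cauchy-Schwarz inequality give $(v\cdot u)^2\le v^TA_0v\int|\hat u|^2w^{-1}d\theta/2\pi$ for all $v$. Since $|\hat u|\le2\|u\|_{\rm tv}\,\omega$, we conclude that

$$u^TA_0^{-1}u\le CN\|u\|_{\rm tv}^2/L(N). \tag{3.4}$$

Take $S=L(N)$. By equation 3.1 and lemma 4(b), every limit system has $\eta\equiv1/2$. If $T_N>T>2$ along a subsequence, lemma 3 and equation 3.4 give

$$\int_{e_-}^{e_+}g^2\le C\|g\|^2_{C^1[0,1]}\qquad\text{for all }g\in\mathcal E.$$

This contradicts lemma 1, since $e_+-e_->1$. Hence $\kappa_N\to1$ by equation 2.9.

Finally, equation 3.4 extends the first limit in equation 2.16 from $\mathcal E$ to $C^1[0,1]$. Together with equation 3.2, this verifies the hypotheses of lemma 2 for $A_0$ and any regular $\phi$. Under each of the three provisos, $c(\mathbf 1^Tf^{(j)})^2=O(1)=o(NL(N))$ for $j=1,2$. Since $A^{-1}\le A_0^{-1}$, the hypotheses hold for $A$ too. ∎

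Both correlation models of Wu et al. (2001) satisfy the assumptions of theorem 4. So does

$$\rho(k)=c+\beta(1+|k|)^{-\gamma}\quad(k\ne0),\qquad c\ge0,\quad\beta,\gamma>0,\quad c+\beta<1.$$

With centered gaussian-type tuning, UMLI is efficient at all stimuli for this correlation exactly when $\gamma\ge1$. At $\gamma=1$, $\rho_0$ is not summable, and both decoders have error asymptotic to $2\beta\sigma^2\log N/|f'(x)|^2$.

### 3.3 The Case of a Finite Loss

A limit of $\kappa_N$ greater than one has a geometric meaning. The next statement can be regarded as a decoding form of the sine kernel limit of Eichinger et al. (2021, 2024).

**Proposition 5.** *Let the correlation be fixed, with $c=0$, $L$ slowly varying, and $\kappa_N\to\kappa<\infty$. For plain gaussian-type tuning,*

$$R(x)\to\int_{(1-\sqrt\kappa)/2}^{(1+\sqrt\kappa)/2}\phi'(x-t)^2dt\Big/\int_0^1\phi'(x-t)^2dt.$$

*Proof.* Take $S=L(N)$, so that $\eta\equiv1/2$ by equation 3.1 and lemma 4(b). The identity

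$$\kappa_N=\int_0^{T_N}\eta_N\,dt\int_0^{T_N}(1-\eta_N)\,dt$$

shows first that $T_N$ is bounded and then that $T_N\to2\sqrt\kappa$. Thus $\tau(2\sqrt\kappa)=1$. Lemma 3 evaluates $B_F$, and equation 3.2 evaluates $B_U$. ∎

The Fisher information is thus that of an array widened by the factor $\sqrt\kappa$, whereas UMLI uses only the actual array.

For an example, take $\alpha_k=(-1)^k\beta$ with $0<\beta<1$. This is a rotated Geronimus measure (Simon, 2005, section 1.6), with

$$F(\zeta)=\frac{\sqrt{(1+\zeta)^2-4\beta^2\zeta}-\beta(1-\zeta)}{(1-\beta)(1+\zeta)}.$$

The only singularities of $F$ on the unit circle are two square-root branch points. Hence $\rho(k)=O(|k|^{-3/2})$ and $L(N)\to F(1)>0$. The numbers $s_k$ alternate between $1$ and $(1+\beta)/(1-\beta)$, so $\kappa=1/(1-\beta^2)$. The correlation is summable and $B_U$ is of order $1/N$, yet UMLI is inefficient at every stimulus.

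## 4 Conclusions and Discussions

The two properties that Wu et al. (2001) found in their models have different ranges of validity. Quasi-asymptotic efficiency holds for any correlation under which UMLI is consistent at all stimuli. Attaining the Cramér-Rao bound is more restrictive. For gaussian-type tuning and translation-invariant correlation, it is decided by $\kappa_N$, whatever the tuning width or noise level. For fixed correlations, centering the tuning allows a uniform component to be added and allows nothing else.

The results have several limits. Necessity is proved only for gaussian-type tuning and, with centering, only for fixed correlations. Sufficiency for other smooth tuning functions is proved under the assumptions of theorem 4. Nonsmooth tuning, including the triangular function, is not treated. Neither are stimulus-dependent covariances or arrays of higher dimension.

## Appendix: Step 2 for Centered Tuning

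Let $\rho$ be fixed, and assume equation 2.18 with $P=\Pi$. We show that $F_0(e^{-p/N})/S\to1$ for every $p>0$. Constants below do not depend on $p$.

Put $\omega_0=\min(N^2|\theta|,|\theta|^{-1})$. A vector $u$ whose entries sum to zero satisfies $|\hat u|\le C\|u\|_{\rm tv}\,\omega_0$. For $p\ge2$, $r=e^{-p/N}$, $n=\lfloor N/2\rfloor$, and $\zeta=e^{i\theta}$, define $u^p$ by

$$\widehat{u^p}(\theta)=\frac{(1-\zeta)(1-r^n\zeta^n)^2}{(1-r\zeta)^2}. \tag{A.1}$$

This is a polynomial of degree at most $N-1$ that vanishes at $\zeta=1$. For large $N$, its modulus is at least $a\omega_0/p^2$.

The Taylor coefficients of $(1-\zeta)/(1-r\zeta)^2$ are $e^{-pk/N}(1-p_Nk/N)$, where $p_N=N(e^{p/N}-1)\to p$. For large $N$, their total variation is bounded by an absolute constant. Let $h_p(t)=(1-pt)e^{-pt}$. Since $r^n\to e^{-p/2}$, $\Pi u^p=u^p$, and $\|\Pi u\|_{\rm tv}\le2\|u\|_{\rm tv}$, we have

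$$\limsup_N\|u^p-\Pi[h_p]\|_{\rm tv}\le Ce^{-p/2}. \tag{A.2}$$

Choose one large $p$, and then $g\in\mathcal G$ close to $h_p$ in $C^1$. Equations A.1 and A.2 show that $|\widehat{\Pi[g]}|$ is at least a constant multiple of $\omega_0$ for large $N$. Equation 2.18 gives $\int\omega_0^2d\mu\le CNS$. Hence $Q_N(u)\le C\|u\|_{\rm tv}^2$ for all zero-sum vectors $u$. By density,

$$Q_N(\Pi[g])\to\int_0^1g^2-\Big(\int_0^1g\Big)^2\qquad\text{for all }g\in C^1[0,1].$$

For $g=h_p$, the limit is asymptotic to $1/(4p)$ as $p\to\infty$. Using equation A.2 once more, we obtain

$$\lim_{p\to\infty}\limsup_N|4p\,Q_N(u^p)-1|=0. \tag{A.3}$$

Now put $y=(1-r)/(1+r)$. The Poisson formula reads

$$yF_0(r)=\int\frac{y^2\,d\mu_0}{y^2\cos^2(\theta/2)+\sin^2(\theta/2)}.$$

This tends to zero as $y\to0$, because $\mu_0(\{0\})=0$. Its derivative in $y$ is

$$D(y)=\int\frac{2y\sin^2(\theta/2)\,d\mu}{(y^2\cos^2(\theta/2)+\sin^2(\theta/2))^2}=\frac{y(1+r)^4}2\int\frac{|1-\zeta|^2}{|1-r\zeta|^4}\,d\mu,$$

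and $|yD'(y)|\le3D(y)$. For $r=e^{-p/N}$, we have $y\sim p/(2N)$. Equations A.1 and A.3 therefore give

$$\lim_{p\to\infty}\limsup_N\Big|\frac{D(p/(2N))}S-1\Big|=0. \tag{A.4}$$

Fix $\lambda>0$. For small $y$, take $N=\lfloor p/(2y)\rfloor$ and apply equation A.4 at $p$ and at $\lambda p$. The bound on $D'$ controls the rounding. Letting $y\to0$ and then $p\to\infty$ shows that $D(\lambda y)/D(y)\to1$, so $D$ is slowly varying at zero.

The upper limit in equation A.4 is consequently independent of $p$, and so it is zero for every $p>0$. By Karamata's theorem, $yF_0(r)=\int_0^yD\sim yD(y)$. Hence $F_0(e^{-p/N})/S\to1$. ∎
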